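\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{challenge}{Challenge}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mask}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lc}{\Lambda_{\mathrm{c}}}
\newcommand{\hzero}{\mathsf{H}_0}
\newcommand{\hone}{\mathsf{H}_1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{The Edge Query Complexity of Testing Any\\ Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many entries of an adjacency matrix must be read to tell a given stochastic block model from an \ER{} graph? We answer this for every block model, with any number of communities of any sizes. Let $Q$ be the centered and normalized matrix of edge probabilities, acting on $L^2$ of the label distribution, and let $Q^{\circ 2}$ be its entrywise square. Up to logarithmic factors, the optimal number of non-adaptive queries is
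\[
\big(\|Q\one\|^2+\|Q^{\circ 2}\|_{\mathrm{op}}^2\big)^{-1},
\]
and it is attained by reading a rectangular submatrix. The lower bound loses only an absolute constant.

Replacing $\|Q^{\circ2}\|_{\mathrm{op}}$ by $\|Q^{\circ 2}\one\|$ gives a lower bound for low-degree polynomials. The maximum degree or the maximum codegree matches it whenever $Q$ has bounded rank, is non-negative, or is diagonal. For these models this gives the quasirandomness criterion for edge queries sought by Bangachev and Bresler, and shows that none has a larger statistical-computational gap than planted clique. Both results hold against $\mathbb{G}(n,1/2)$, and against sparse $\mathbb{G}(n,q)$ when the edge probabilities are $O(q)$.

We also prove that an untruncated second moment bound against non-adaptive queries to uniform bits extends to adaptive queries, at a logarithmic cost in signal strength. One consequence is that estimating the maximum cut to within $\eps n^2$ takes $\widetilde\Omega(\eps^{-4})$ adaptive queries.
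\end{abstract}

\noindent\textbf{Keywords:} Stochastic Block Models, Query Complexity, Low Degree Polynomial Tests.

\section{Introduction}
\subsection{Background}

\paragraph{Quasirandomness for Hypothesis Testing.}
Chung, Graham, and Wilson \cite{cgw} showed that two numbers, the edge count and the 4-cycle count, decide whether a dense graph looks random. Bangachev and Bresler \cite{bb25} proposed a similar theory for hypothesis testing, in which a short list of statistics decides whether a random graph model can be distinguished from \ER. Extending work of Yu, Zadik, and Zhang \cite{yzz}, they found such lists for constant-degree polynomial tests in four families of stochastic block models (SBMs): diagonal models, non-negative models, models without small communities, and models with two communities.

\paragraph{Testing with Few Edges.}
Those results assume that the whole graph is observed. In a large network the natural cost is the number of vertex pairs inspected. Among its open directions, \cite{bb25} asks for a quasirandomness criterion for this \emph{edge sample complexity}. The question is posed there for low-degree tests. It makes equal sense for arbitrary tests, and we study both versions.
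\begin{quote}\centering
\emph{Which features of a block model determine how many pairs one must inspect to distinguish it from \ER, and which pairs should one inspect?}
\end{quote}

\paragraph{Earlier Work.}
Answers are known for particular structures. For a clique planted on a fraction $\pi$ of the vertices, R\'acz and Schiffer \cite{rs} showed that $\widetilde\Theta(\pi^{-2})$ queries are necessary and sufficient. Mardia, Verchand, and Wein \cite{mvw} located the non-adaptive low-degree threshold at $\pi^{-3}$. Huleihel, Mazumdar, and Pal \cite{hmp} treated planted dense subgraphs, and Huleihel \cite{hul} recently studied general planted subgraphs. In all of these models the hidden structure only adds edges. Partially observed geometric graphs are studied in \cite{bb24,gps}. We are not aware of an earlier result that determines the query complexity of general SBMs, even with a bounded number of communities.

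\subsection{Stochastic Block Models, Masks, and Two Parameters}

\begin{definition}\label{def:sbm}
Fix a density $q\in(0,1/2]$, a probability vector $p\in(0,1]^k$, and a non-zero symmetric matrix $Q\in[-1,1]^{k\times k}$ such that all the numbers $P_{xy}=q+\sqrt{q(1-q)}\,Q_{xy}$ lie in $[0,1]$. Under $\hone$, the vertices $u\in\mathbb{N}$ receive independent labels $\bx_u\sim p$, and then each pair $uv$ is an edge independently with probability $P_{\bx_u\bx_v}$. Under $\hzero$, each pair is an edge independently with probability $q$.
\end{definition}

For $q=1/2$ this is the parametrization of \cite{bb25}, and it contains every SBM. Put $\kappa=\max(2,\max_{x,y}P_{xy}/q)$, so that $\kappa=2$ when $q=1/2$. Our upper bounds have constants depending on $\kappa$. Our lower bounds do not.

A \emph{mask} $\mask$ is a finite graph on a subset of $\mathbb{N}$. A test on $\mask$ sees only the pairs in $\mask$, and may depend on $(q,p,Q)$. Its \emph{advantage} is its probability of outputting $\hone$ under $\hone$ minus that under $\hzero$. Let $M^\star$ be the least number of edges in a mask that supports a test of advantage at least $1/2$. Repetition on disjoint vertex sets then makes the error exponentially small. As in \cite{bb25}, the number of available vertices is not limited.

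Our answers involve the following objects, with norms taken in $L^2(p)$:
\[
d(x)=\sum_y p_yQ_{xy},\qquad (\cS f)(x)=\sum_y p_yQ_{xy}^2f(y),\qquad s=\cS\one,\qquad \rho=\|\cS\|_{\mathrm{op}}.
\]
Thus $\|d\|^2$ is the Fourier coefficient of the 2-star, and $\rho$ is the top eigenvalue of the matrix $(\sqrt{p_x}\,Q_{xy}^2\sqrt{p_y})_{x,y}$. Define
\[
\Lambda=\|d\|^2+\rho^2\qquad\text{and}\qquad \Lc=\|d\|^2+\|s\|^2\le\Lambda .
\]

\subsection{Our Results}
Throughout, $c,C>0$ are absolute constants and $C_\kappa$ depends only on $\kappa$.

\begin{theorem}[Query Complexity of Every SBM]\label{thm:main}
For every model in Definition~\ref{def:sbm},
\[
\frac{c}{\Lambda}\;\le\; M^\star\;\le\;\frac{C_\kappa\ln^2(10/\Lambda)\,\ln^2(10k/\Lambda)}{\Lambda}.
\]
More precisely, every test on a mask with $M$ edges has advantage at most $C(M\Lambda)^{1/4}$. The upper bound is attained by a complete bipartite mask.
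\end{theorem}

The factor $\ln^2k$ is necessary (Proposition~\ref{prop:hadamard}). The test behind the upper bound may use exhaustive search. The next theorem concerns efficient tests.

\begin{theorem}[Efficient Tests]\label{thm:comp}
For every model in Definition~\ref{def:sbm}:
\begin{enumerate}
\item Suppose that a mask has $M$ edges and $\gamma=M\Lc\le c$. Then every polynomial $f$ of degree at most $c\ln^2(1/\gamma)$ in the observed entries satisfies
\[
|\E_{\hone}f-\E_{\hzero}f|\le C\gamma^{1/16}\max(\Var_{\hzero}f,\Var_{\hone}f)^{1/2}.
\]
\item Suppose that $Q$ has rank $r$. On some complete bipartite mask with at most $C_\kappa r^2\ln^2(10r/\Lc)/\Lc$ edges, thresholding the largest absolute signed degree or signed codegree has advantage at least $1/2$. If $Q$ is entrywise non-negative or diagonal, degrees suffice and $r$ may be replaced by $1$.
\end{enumerate}
\end{theorem}

Finally, consider algorithms that choose each pair after seeing the earlier answers. Let $M^\star_{\mathrm{ad}}\le M^\star$ be the corresponding complexity. Call a model \emph{sign-symmetric} if its labels split into pairs $\{x,\bar x\}$ with $p_{\bar x}=p_x$ and $Q_{\bar xy}=-Q_{xy}$ for all $y$.

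\begin{theorem}[Adaptive Queries]\label{thm:adaptive}
Let $q=1/2$. The bound $M^\star_{\mathrm{ad}}\ge c/(\Lambda'\ln^4(10/\Lambda'))$ holds
\begin{enumerate}
\item for every model, with $\Lambda'=\max_x d(x)^2+\max_{x,y}Q_{xy}^4\le \Lambda/\min_xp_x^2$;
\item for every sign-symmetric model, with $\Lambda'=\sum_{x,y}p_xp_yQ_{xy}^4\le k\Lambda$.
\end{enumerate}
\end{theorem}

So adaptivity saves only logarithmic factors when no community is small. The same is true for sign-symmetric models with boundedly many communities of arbitrary sizes. We do not prove it for all SBMs.

\subsection{Implications and Interpretations}

\paragraph{Signs Matter Only Through Degrees.}
The difficulty in \cite{bb25} comes from cancellations between entries of $Q$. The parameter $\Lambda$ depends only on the row sums $d$ and the magnitudes $|Q_{xy}|$. No other cancellation can change $M^\star$ by more than the logarithmic factors in Theorem~\ref{thm:main}.

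\paragraph{The Four Families.}
In each of the four families of \cite{bb25}, $Q$ is non-negative, diagonal, or of bounded rank. There, $\widetilde O(1/\Lc)$ queries suffice for a polynomial-time test. With $\Lc^{-1+\delta}$ queries, all polynomials of degree $c\delta^2\ln^2(1/\Lc)$ fail on every mask.

\paragraph{Planted Clique Has the Largest Gap.}
Let $f\ge0$ be a unit top eigenvector of $\cS$. Then $\|s\|\ge\langle s,f\rangle=\rho\,\E f$ and $\rho=\langle f,\cS f\rangle\le(\E f)^2$. Hence $\|s\|^2\ge\rho^3$, and so $\Lc\ge\Lambda^{3/2}/2$. Therefore, at bounded rank and bounded $\kappa$, whatever can be detected on a mask with $M$ edges can be detected efficiently on a mask with $\widetilde O(M^{3/2})$ edges. Planted clique, where $\Lambda\asymp\pi^2$ and $\Lc\asymp\pi^3$, attains this exponent.

\paragraph{Estimating Cuts and Eigenvalues.}
Take $q=1/2$ and two equal communities, with $Q_{xy}=\theta$ across and $-\theta$ within. Compared with $\mathbb{G}(n,1/2)$, the maximum cut grows by $(\theta/8+o(1))n^2$ and the least adjacency eigenvalue drops by $(\theta/2+o(1))n$. By Theorem~\ref{thm:adaptive}, for large $n$ it takes $\widetilde\Omega(\eps^{-4})$ adaptive queries to estimate the former within $\eps n^2$, or the latter within $\eps n$. For eigenvalues this matches the number of entries read by the submatrix sampling algorithm of Swartworth and Woodruff \cite{sw}.

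\subsection{Prior Techniques and Barriers}
The route suggested in \cite{bb25} compares the Fourier coefficient of a graph with its largest possible number of copies in a mask. For planted clique, the star with $t$ edges has coefficient $\pi^{t+1}$ and about $M^t$ copies. This suggests that $\pi^{-2-2/t}$ queries suffice for a star count, but the low-degree threshold is $\pi^{-3}$. The signal comes from the rare event that a vertex of huge mask degree lies in the clique, and \cite{mvw} removes such events by conditioning.

\begin{challenge}
Fourier coefficients and second moments can be dominated by rare labelings, and which labelings are harmful depends on the mask.
\end{challenge}

The usual remedy is a truncated second moment, as in \cite{bi,av,bmnn}. Those truncations are designed for one planted set or for a fixed number of communities, on a complete or complete bipartite graph.

\begin{challenge}
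One truncation must work for all masks and all $Q$, with no loss in the number of communities.
\end{challenge}

\subsection{Our Key Ideas}

\paragraph{Main Idea 1: Charging Each Edge to Its Lighter Endpoint.}
We give a vertex of mask degree $\Delta$ and label $x$ the weight $\sqrt{\Delta}\,\phi(x)$, where $\phi$ is a positive function with $\cS\phi\le2\sqrt\Lambda\,\phi$. If $M\Lambda$ is small, every vertex receives little signal from its \emph{heavier} neighbors, even when its total signal is huge. In the second moment we charge each edge to its lighter endpoint and integrate that endpoint out. What remains is the squared norm of a sum of independent vectors, plus an error controlled by one explicit statistic of the labels. The decoupling step is standard for $U$-statistics \cite{glz}.

\paragraph{Main Idea 2: Paying for Adaptivity with Signal Strength.}
Under $\hzero$ the likelihood ratio of an adaptive transcript is a martingale. Its increments involve its partial derivatives, which are martingales of the same kind. We normalize each one by its own inflated second moment on the pairs queried so far. An induction on the degree then closes with a fixed constant (Lemma~\ref{lem:adaptive}). When the coefficients are signs on a single level, this recovers, with a worse logarithmic factor, the Fourier growth bound for decision trees of Sherstov, Storozhenko, and Wu \cite{ssw}. Martingale inductions for Fourier growth appear in \cite{gtw}.

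\section{Preliminaries}
\subsection{Notation}
A mask $\mask$ has $M$ edges, no isolated vertices, and degrees $\Delta_u$. We write $u\sim v$ for adjacency in $\mask$. By Cauchy--Schwarz,
\begin{equation}\label{eq:deg}
\sum_{v\sim u}\sqrt{\Delta_v}\le\sqrt{2M\Delta_u}.
\end{equation}
Expectations over labels are with respect to independent copies of $p$. Note that $\E s\le\|s\|\le\rho\le1$.

Let $G_{uv}$ be the edge indicator and $A_{uv}=(G_{uv}-q)/\sqrt{q(1-q)}$. The monomials $A^S=\prod_{e\in S}A_e$ are orthonormal under $\hzero$. We write $\Phi(S)=\E_{\hone}A^S=\E\prod_{uv\in S}Q_{\bx_u\bx_v}$. Given the labels, the likelihood ratio on $\mask$ is $\ell_{\bx}=\prod_{uv\in\mask}(1+Q_{\bx_u\bx_v}A_{uv})$, and
\begin{equation}\label{eq:second}
\E_{\hzero}[\ell_{\bx}\ell_{\bx'}]=\prod_{uv\in\mask}(1+Q_{\bx_u\bx_v}Q_{\bx'_u\bx'_v})\le e^{X},
\qquad X:=\sum_{uv\in\mask}Q_{\bx_u\bx_v}Q_{\bx'_u\bx'_v}.
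\end{equation}
Directly from the definitions, $|A_{uv}|\max_{x,y}|Q_{xy}|\le\kappa$ and $\E_{\hone}[A_{uv}^2\mid\bx]\le\kappa$.

\subsection{Four Elementary Inequalities}

\begin{lemma}\label{lem:tail}
Let $\zeta_i$ be independent with mean zero, $|\zeta_i|\le\kappa^2$, and total variance $V$. Then $\Pr[|\sum_i\zeta_i|\ge V/2]\le2e^{-V/(16\kappa^2)}$.
\end{lemma}
\begin{proof}
For $|t|=1/(4\kappa^2)$ we have $\E e^{t\zeta_i}\le e^{t^2\E\zeta_i^2}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:level}
For a non-zero $g:[k]\to[0,1]$ there is $t>0$ with $t^2\Pr[g\ge t]\ge\|g\|^2/(3\ln(2/\|g\|))$.
\end{lemma}
\begin{proof}
Otherwise $\|g\|^2\le\frac14\|g\|^2+\int_{\|g\|/2}^12t\Pr[g\ge t]\,dt\le(\frac14+\frac23)\|g\|^2$.
\end{proof}

The next lemma uses the self-normalized exponential inequality of Bercu and Touati \cite{bt}.

\begin{lemma}\label{lem:hilbert}
Let $\zeta_v$ be independent, bounded, mean-zero vectors in a Euclidean space. Let $\tau<1/4$, and let $\mathcal{E}$ be the event $\sum_v(\|\zeta_v\|^2+\E\|\zeta_v\|^2)\le\tau$. Then
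$\E[\one_{\mathcal{E}}\exp(\frac12\|\sum_v\zeta_v\|^2)]\le(1-4\tau)^{-1/4}$.
\end{lemma}
\begin{proof}
Put $Z=\sum_v\zeta_v$ and $B(g)=\sum_v(\langle g,\zeta_v\rangle^2+\E\langle g,\zeta_v\rangle^2)$. Since $e^{a-a^2/2}\le1+a+a^2/2$ for all real $a$, we have $\E e^{2\langle g,Z\rangle-2B(g)}\le1$ for each fixed $g$. Now let $g$ be an independent standard Gaussian vector. By Cauchy--Schwarz,
\[
\E[\one_{\mathcal{E}}e^{\|Z\|^2/2}]=\E[\one_{\mathcal{E}}e^{\langle g,Z\rangle}]\le\E[\one_{\mathcal{E}}e^{2B(g)}]^{1/2}.
\]
On $\mathcal{E}$ the form $B$ is positive semidefinite with trace at most $\tau$, so $\E_ge^{2B(g)}\le(1-4\tau)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:distinct}
Let $C_0=512e^9$. If finitely many numbers $a_v\in[0,1]$ have sum $T\ge1/8$, then
\[
e^{4T+1}\le\sum_{j\ge1}C_0^j\sum_{v_1,\dots,v_j\text{ distinct}}a_{v_1}^2a_{v_2}\cdots a_{v_j}.
\]
\end{lemma}
\begin{proof}
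Let $j$ be minimal such that the $j$ largest numbers have sum at least $T/2$. Then $j\ge T/2$ and $\sum_va_v^2\ge T^2/(4j)$. Any $j-1$ or fewer of the numbers have sum less than $T/2$. Summing over $v_j,\dots,v_2$ in turn, the $j$-th inner sum is therefore at least $(T/2)^{j-1}T^2/(4j)\ge16^{-j-1}/j\ge512^{-j}$. Finally, $e^{4T+1}\le e^{9j}$.
\end{proof}

\section{Proofs of Main Results}
\subsection{The Lower Bound for All Tests}

Fix a mask and a number $\eps>0$. Given weights $w_u:[k]\to(0,\infty)$, put
$\xi_{uv}(y,\tilde y)=Q_{y\tilde y}^2\,w_v(\tilde y)/w_u(y)$. We will use weights satisfying
\begin{equation}\label{eq:W}
\sum_{v\sim u}\E_{\tilde y}\,\xi_{uv}(y,\tilde y)\le3\eps\qquad\text{for every vertex $u$ and label $y$.}
\end{equation}
For a non-empty tuple $\vec v=(v_1,\dots,v_j)$ of distinct neighbors of $u$, write $|\vec v|=j$ and define
\[
m_{u,\vec v}(\bx)=\E_y\Big[Q_{y\bx_{v_1}}^2\prod_{i=2}^j\sqrt{\xi_{uv_i}(y,\bx_{v_i})}\Big].
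\]
This does not depend on $\bx_u$. We truncate using the statistic
\[
\Sigma(\bx)=\sum_u\Delta_u\,d(\bx_u)^2+\sum_u\sum_{\vec v}C_0^{|\vec v|}\,m_{u,\vec v}(\bx)^2 .
\]
The tuples of length one contribute $C_0\sum_v\Delta_v\,s(\bx_v)^2$.

\begin{proposition}\label{prop:moment}
There is an absolute constant $\eps_0>0$ with the following property. Let $Q$ be any symmetric matrix with entries in $[-1,1]$. Suppose that $\eps\le\eps_0$, that $2M(\E s)^2\le\eps$, and that \eqref{eq:W} holds. Let $\bx,\bx'$ be independent labelings, and let $\mathcal{G}$ be the event that $\Sigma(\bx)\le\eps$ and $\Sigma(\bx')\le\eps$. Then $\E[\one_{\mathcal{G}}e^X]\le1+C\eps$.
\end{proposition}

\begin{proof}
Write $z_u=(\bx_u,\bx'_u)$. For pairs of labels $z=(y,y')$ and $\tilde z=(\tilde y,\tilde y')$, put $U(z,\tilde z)=Q_{y\tilde y}Q_{y'\tilde y'}$. Thus $X=\sum_{uv\in\mask}U(z_u,z_v)$.

\paragraph{Step 1: Orienting the edges.}
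For an ordered pair $u\sim v$, let $F_{uv}(z,\tilde z)$ equal $U(z,\tilde z)$, $\frac12U(z,\tilde z)$, or $0$, according as $w_v(\tilde y)w_v(\tilde y')$ is greater than, equal to, or less than $w_u(y)w_u(y')$. Then $F_{uv}(z,\tilde z)+F_{vu}(\tilde z,z)=U(z,\tilde z)$, and
\begin{equation}\label{eq:F}
|F_{uv}(z,\tilde z)|\le|U(z,\tilde z)|,\qquad |F_{uv}(z,\tilde z)|\le\sqrt{\xi_{uv}(y,\tilde y)\,\xi_{uv}(y',\tilde y')}.
\end{equation}
By \eqref{eq:W} and AM--GM, $\sum_{v\sim u}\E_{\tilde z}|F_{uv}(z,\tilde z)|\le3\eps$ for all $u$ and $z$.

\paragraph{Step 2: Centering and decoupling.}
Write $\bar F=F-\E_zF-\E_{\tilde z}F+\E F$. We have $\E_{\tilde z}U(z,\tilde z)=d(y)d(y')$ and $\E U\ge0$. Summing over ordered pairs,
\[
X\le\sum_{u}\sum_{v\sim u}\bar F_{uv}(z_u,z_v)+\sum_u\Delta_u\,d(\bx_u)d(\bx'_u).
\]
On $\mathcal{G}$ the last sum is at most $\eps$. For a vertex set $I$ put
\[
X_I=\sum_{u\in I}\ \sum_{v\sim u,\,v\notin I}\bar F_{uv}(z_u,z_v).
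\]
The double sum in the bound on $X$ is the average of $4X_I$ over all $I$. By Jensen's inequality, it suffices to prove $\E[\one_{\mathcal{G}}e^{4X_I}]\le1+C\eps$ for each fixed $I$.

\paragraph{Step 3: Integrating out the lighter endpoints.}
Condition on $(z_v)_{v\notin I}$. For $u\in I$ define
\[
R_u(z)=\sum_{v\sim u,\,v\notin I}\big(F_{uv}(z,z_v)-\E_{\tilde z}F_{uv}(z,\tilde z)\big),\qquad
T_u(z)=\sum_{v\sim u,\,v\notin I}|F_{uv}(z,z_v)|.
\]
Then $X_I=\sum_{u\in I}(R_u(z_u)-\E_zR_u(z))$ is a sum of independent terms, and $R_u\le T_u+3\eps$. The quantity $1+a+a^2$ is always positive, and it is at least $e^a$ when $a\le1$. So for $\eps\le1/24$,
\[
e^{4R_u}\le1+4R_u+16R_u^2+e^{4T_u+1}\one[T_u\ge1/8].
\]
Apply Lemma~\ref{lem:distinct} to $a_v=|F_{uv}(z,z_v)|$. Bound $a_{v_1}^2$ by the first inequality in \eqref{eq:F}, and the other factors by the second. Each resulting product is a function of $y$ times a function of $y'$. Therefore
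\[
\E_ze^{4R_u(z)}\le\exp\Big(4\E_zR_u+16\E_zR_u^2+\sum_{\vec v\text{ outside }I}C_0^{|\vec v|}m_{u,\vec v}(\bx)\,m_{u,\vec v}(\bx')\Big).
\]
Define $\mathcal{G}_I\supseteq\mathcal{G}$ like $\mathcal{G}$, but keep only those terms of $\Sigma$ that are indexed by tuples $\vec v$ outside $I$. This event is determined by $(z_v)_{v\notin I}$. On $\mathcal{G}_I$, the last sum above, added over $u\in I$, is at most $\eps$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:Y}
\E[\one_{\mathcal{G}}e^{4X_I}]\le e^{\eps}\,\E[\one_{\mathcal{G}_I}e^{16Y}],\qquad Y=\sum_{u\in I}\E_zR_u(z)^2.
\end{equation}

\paragraph{Step 4: Integrating out the heavier endpoints.}
For $v\notin I$ consider the vector $f_v=(\one[u\sim v]F_{uv}(\cdot,z_v))_{u\in I}$ in $\bigoplus_{u\in I}L^2(p\otimes p)$. These vectors are independent, and $Y=\|\sum_v(f_v-\E f_v)\|^2$. Moreover $\|f_v\|^2\le\Delta_v\,s(\bx_v)s(\bx'_v)$. So $\sum_v\|f_v\|^2\le\eps$ on $\mathcal{G}_I$, and $\sum_v\E\|f_v\|^2\le2M(\E s)^2\le\eps$. Apply Lemma~\ref{lem:hilbert} with $\zeta_v=\sqrt{32}\,(f_v-\E f_v)$ and $\tau=160\eps$. It bounds \eqref{eq:Y} by $e^{\eps}(1-640\eps)^{-1/4}\le1+C\eps$.
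\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $\eps=\sqrt{M\Lambda}$. We may assume that $\eps$ is below a small absolute constant. Then $2M(\E s)^2\le2\eps^2\le\eps$. Since $\|\cS\|_{\mathrm{op}}\le\sqrt\Lambda$, the series
\[
\phi=\sum_{j\ge0}\big(\cS/(2\sqrt\Lambda)\big)^j\one
\]
converges. It satisfies $\phi\ge1$ and $\cS\phi\le2\sqrt\Lambda\,\phi$. Take $w_u=\sqrt{\Delta_u}\,\phi$. By \eqref{eq:deg}, the left side of \eqref{eq:W} is at most $\sqrt{2M}\cdot2\sqrt\Lambda\le3\eps$.

Next we bound $\E\Sigma$. The vertices in a tuple are distinct, so their labels are independent, and
\[
\E\,m_{u,\vec v}(\bx)^2=\E_{y,y'}\Big[\E_x[Q_{yx}^2Q_{y'x}^2]\prod_{i=2}^j\E_x\sqrt{\xi_{uv_i}(y,x)\,\xi_{uv_i}(y',x)}\Big].
\]
For all $y,y'$, summing the product over $v_2,\dots,v_j$ gives at most $(3\eps)^{j-1}$, by \eqref{eq:W} and AM--GM. Also $\E[Q_{yx}^2Q_{y'x}^2]=\|s\|^2$. Hence
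\begin{equation}\label{eq:Sigma}
\E\Sigma\le2M\|d\|^2+2M\|s\|^2\sum_{j\ge1}C_0^j(3\eps)^{j-1}\le4C_0\eps^2,
\end{equation}
and so $\Pr[\Sigma>\eps]\le4C_0\eps$.

The likelihood ratio is $L=\E_{\bx}\ell_{\bx}$. It is at least $L'=\E_{\bx}[\one[\Sigma(\bx)\le\eps]\,\ell_{\bx}]$. We have $\E_{\hzero}L'\ge1-4C_0\eps$. By \eqref{eq:second} and Proposition~\ref{prop:moment}, $\E_{\hzero}L'^2\le1+C\eps$. Thus every test has advantage at most
\[
\E_{\hzero}(1-L)_+\le\big(\E_{\hzero}(1-L')^2\big)^{1/2}\le C\sqrt\eps.\qedhere
\]
\end{proof}

\subsection{Three Tests on Complete Bipartite Masks}

\begin{proposition}\label{prop:tests}
Each of the following tests has advantage at least $1/2$ on a complete bipartite mask with at most the stated number of edges:
\begin{enumerate}
\item the degree test, with $C_\kappa\ln^2(2/\|d\|)/\|d\|^2$ edges, provided $d\ne0$;
\item the codegree test, with $C_\kappa r^2\ln^2(2r/\|s\|)/\|s\|^2$ edges, where $r$ is the rank of $Q$;
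\item the scan test, with $C_\kappa\ln^2(2/\rho)\ln^2(2k/\rho)/\rho^2$ edges.
\end{enumerate}
\end{proposition}

One of the two summands of $\Lambda$ is at least $\Lambda/2$, and likewise for $\Lc$. If $Q$ is non-negative or diagonal, then $s\le|d|$ pointwise. So the proposition gives the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:comp}.

\begin{proof}
The mask has $a$ rows and $b$ columns. Let $C_1$ be large in terms of $\kappa$. In each case both error probabilities will be at most $1/4$.

\paragraph{1. Degrees.}
Take $t$ from Lemma~\ref{lem:level} for $g=|d|$, and let $\alpha=\Pr[|d|\ge t]$. Set $a=\lceil3/\alpha\rceil$ and $b=\lceil C_1t^{-2}\ln a\rceil$. Output $\hone$ if some row $u$ has $|\sum_vA_{uv}|\ge bt/2$.

Under $\hzero$, apply Lemma~\ref{lem:tail} to $\zeta_v=tA_{uv}$ and take a union bound over the rows. Under $\hone$, with probability at least $1-e^{-3}$ some row has $|d(\bx_u)|\ge t$. Given the row labels, its entries are independent with mean $d(\bx_u)$ and variance at most $\kappa$. Chebyshev's inequality applies.

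\paragraph{2. Codegrees.}
Take $t$ from Lemma~\ref{lem:level} for $g=s$, and let $\alpha=\Pr[s\ge t]$ and $\tau=t/\sqrt{2r}$. Set $a=\lceil C_1r/\alpha\rceil$ and $b=\lceil C_1\tau^{-2}\ln a\rceil$. Output $\hone$ if two distinct rows have $|\sum_vA_{uv}A_{u'v}|\ge b\tau/2$.

Under $\hzero$, apply Lemma~\ref{lem:tail} to $\zeta_v=\tau A_{uv}A_{u'v}$, noting that $\tau\le\max Q_{xy}^2$, and take a union bound. Under $\hone$, with probability $1-O(1/C_1)$ there are $2r$ rows with $s(\bx_u)\ge t$. Consider their vectors $Q_{\bx_u,\cdot}\in L^2(p)$, scaled to unit length. The Gram matrix has trace $2r$ and rank at most $r$, so its squared Frobenius norm is at least $4r$. Some off-diagonal entry thus has square at least $1/(2r)$. For this pair of rows, given the row labels, the products $A_{uv}A_{u'v}$ are independent and identically distributed. Their mean has absolute value at least $\tau$ and their variance is at most $\kappa^2$. Chebyshev's inequality applies again.

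\paragraph{3. Scanning.}
We first round the top eigenvector to a pair of sets, in the manner of \cite{bn,bl}. Let $f\ge0$ be a unit vector with $\cS f=\rho f$. Then $f\le1/\rho$ pointwise. Let $\pi(t)=\Pr[f>t]$. Since $\int_0^\infty t\pi(t)\,dt=1/2$, Cauchy--Schwarz gives
\[
\Big(\int_0^{1/\rho}\sqrt{\pi(t)}\,dt\Big)^2\le\Big(1+\sqrt{\tfrac12\ln(1/\rho)}\Big)^2\le2+\ln(1/\rho).
\]
Also $\rho=\iint\langle\one_{f>t},\cS\one_{f>t'}\rangle\,dt\,dt'$. Hence there are label sets $\mathcal{A},\mathcal{B}$, of masses $\alpha,\beta>0$, such that
\[
\sigma:=\E[Q_{xy}^2\mid x\in\mathcal{A},y\in\mathcal{B}]\quad\text{satisfies}\quad\sigma\sqrt{\alpha\beta}\ge\frac{\rho}{2+\ln(1/\rho)}.
\]
Set $h=\ln(2k/\rho)$, $m=\lceil C_1h/\sigma\rceil$, $a=\lceil2m/\alpha\rceil$ and $b=\lceil2m/\beta\rceil$. Then $ab$ obeys the claimed bound. Output $\hone$ if there are $m$ rows, $m$ columns, and labels $y_u$ for them such that, summing over the $m^2$ chosen pairs,
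\[
V:=\sum Q_{y_uy_v}^2\ge m^2\sigma/2\qquad\text{and}\qquad\sum Q_{y_uy_v}A_{uv}\ge V/2.
\]

There are at most $(abk^2)^m=\exp(O(m(h+\ln C_1)))$ choices. Under $\hzero$, by Lemma~\ref{lem:tail}, each succeeds with probability at most $2\exp(-C_1mh/(32\kappa^2))$. A union bound suffices.

Under $\hone$, with probability $1-O(1/m)$ there are $m$ rows with labels in $\mathcal{A}$ and $m$ columns with labels in $\mathcal{B}$. Choose the first $m$ of each, with their true labels. Then $\E V=m^2\sigma$. Each term of $V$ is correlated with at most $2m$ terms, with covariance at most $\sigma$. So $\Var V\le2m^3\sigma$, and the first condition fails with probability at most $8/(m\sigma)$. Given the labels, the second sum has mean $V$ and variance at most $\kappa V$. So the second condition fails with conditional probability at most $4\kappa/V$. Both bounds are small when $C_1$ is large.
\end{proof}

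\subsection{The Lower Bound for Low-Degree Polynomials}

For a symmetric kernel $K$ on a finite measure space and a graph $H$, let $t(H,K)$ be the integral of $\prod_{ij\in E(H)}K(\omega_i,\omega_j)$. The next lemma is in the spirit of Finner's inequality \cite{finner}. The total measure may be large.

\begin{lemma}\label{lem:network}
Let $g(\omega)=\int K(\omega,\cdot)$. Suppose that $|K|\le1$, and that each of $\|K\|_2$, $\sup_\omega\|K(\omega,\cdot)\|_2$, $\|g\|_2$, $\|g\|_\infty$ and $|\int g|$ is at most $\tau\le1$. Then $|t(H,K)|\le\tau^{|V(H)|/2}$ for every graph $H$ without isolated vertices.
\end{lemma}
\begin{proof}
We may assume that $H$ is connected and is not a single edge. Integrate out the leaves, so that each becomes a factor $g$ at its neighbor. Call the remaining vertices \emph{inner}, and call the remaining factors $K$ and $g$ \emph{items}. Each inner vertex meets at least two items.

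Choose a maximal set of items that meets each inner vertex at most twice. Assign each chosen item to all its endpoints. Call a vertex \emph{deficient} if it has received fewer than two items. Assign further incident items to each deficient vertex until it has two. By maximality, each further item is an edge whose other endpoint is not deficient.

Take absolute values and bound the unassigned items by their suprema. Integrate the deficient vertices first and the others afterwards, using Cauchy--Schwarz on the two items assigned to the current vertex. An edge assigned to only one endpoint is bounded by the constant $\sup_\omega\|K(\omega,\cdot)\|_2$ before its other endpoint is reached. So only two factors depend on the current vertex at each step.

In the end, every assigned item and every factor $g$ contributes at most $\tau$. There are at least as many assigned items as inner vertices, and as many factors $g$ as leaves. One of these two counts is at least $|V(H)|/2$.
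\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}, part 1]
Put $\eps=\sqrt{M\Lc}=\sqrt\gamma$, which we may assume small. Let
\[
B_u=\{y:\Delta_u(d(y)^2+s(y)^2)>\eps\},\qquad\beta_u=\Pr[\bx_u\in B_u].
\]
By Markov's inequality, $\sum_u\beta_u\le2\eps$. Let $\hone'$ be $\hone$ conditioned on $\bx_u\notin B_u$ for all $u$, and let $\Phi'(S)=\E_{\hone'}A^S$.

Consider the space of triples $(u,y,y')$ with $y,y'\notin B_u$, where such a triple has measure $p_yp_{y'}$. On it define
\[
K\big((u,y,y'),(v,\tilde y,\tilde y')\big)=\one[u\sim v]\,Q_{y\tilde y}Q_{y'\tilde y'}.
\]
Then $t(H,K)$ is a sum of squares, one for each homomorphism from $H$ to $\mask$. An injective homomorphism with image $S$ contributes $\Phi'(S)^2\prod_{u\in V(S)}(1-\beta_u)^2$. So the copies $S$ of $H$ in $\mask$ satisfy $\sum_S\Phi'(S)^2\le4\,t(H,K)$.

We check the hypotheses of Lemma~\ref{lem:network} with $\tau=\sqrt\eps$. A row of $K$ has squared norm at most $\Delta_us(y)s(y')\le\eps$, and $\|K\|_2^2\le2M(\E s)^2\le2\eps^2$. Next,
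\[
g(u,y,y')=\sum_{v\sim u}d_v(y)d_v(y'),\qquad d_v(y)=\E_{\tilde y}\big[Q_{y\tilde y}\one[\tilde y\notin B_v]\big].
\]
By Cauchy--Schwarz, $d_v(y)^2\le2d(y)^2+2\beta_vs(y)$. Hence $\sum_{v\sim u}d_v(y)^2\le2\Delta_ud(y)^2+4\eps s(y)$. This gives $\|g\|_\infty\le6\eps$ and
\[
\|g\|_2^2\le\sum_u\big(2\Delta_u\|d\|^2+4\eps\,\E s\big)^2\le96\eps^4.
\]
Finally, inclusion--exclusion shows that $|\E[Q_{y\tilde y}\one[y\notin B_u]\one[\tilde y\notin B_v]]|\le2\|d\|+\beta_u\beta_v$. Squaring and summing over ordered pairs $u\sim v$ gives $0\le\int g\le16\eps^2+32\eps^4$.

There are at most $e^{2h\sqrt D}$ graphs on $h$ labeled vertices with at most $D$ edges. Indeed, their number is at most $2^{h^2}$ when $h\le\sqrt D$, and at most $(eh^2/D)^D$ otherwise. So for $D\le\ln^2(1/\eps)/256$,
\[
\sum_{S\subseteq\mask,\ 1\le|S|\le D}\Phi'(S)^2\le4\sum_{h\ge2}\big(e^{2\sqrt D}\eps^{1/4}\big)^h\le8\eps^{1/4}.
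\]
By orthonormality, $|\E_{\hone'}f-\E_{\hzero}f|\le3\eps^{1/8}(\Var_{\hzero}f)^{1/2}$ for every $f$ of degree at most $D$. The conditioning event has probability at least $1-2\eps$, so Cauchy--Schwarz gives $|\E_{\hone'}f-\E_{\hone}f|\le2\sqrt\eps\,(\Var_{\hone}f)^{1/2}$. Adding the two bounds finishes the proof.
\end{proof}

\subsection{Adaptive Queries}

The main step does not involve graphs. Let a deterministic algorithm adaptively read $M$ distinct coordinates $e_1,\dots,e_M$ of a uniform vector $A\in\{\pm1\}^N$. Put $\Gamma_t=\{e_1,\dots,e_t\}$, $m=\max(2,\log_2N)$ and $\lambda=(32m)^2$. For a multilinear polynomial $f$ with coefficients $c_S$, define
\[
f_t=\sum_{S\subseteq\Gamma_t}c_SA^S,\qquad W_t(f)=\sum_{S\subseteq\Gamma_t}\lambda^{|S|}c_S^2,\qquad R(f)=\max_{0\le t\le M}\frac{|f_t|}{\sqrt{W_t(f)}},
\]
with the convention $0/0=0$.

\begin{lemma}\label{lem:adaptive}
For every $f$ and every algorithm, $\|R(f)\|_{L^m}\le2$.
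\end{lemma}
\begin{proof}
We use Burkholder's square function inequality \cite{burk} together with Doob's inequality. For $m\ge2$ and a real martingale $Z$ with $Z_0=0$, they give
\begin{equation}\label{eq:burk}
\big\|\max_t|Z_t|\big\|_{L^m}\le m\,\Big\|\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^{1/2}\Big\|_{L^m}.
\end{equation}

We induct on the degree of $f$. Constants have $R(f)\le1$. In general, let $R^*=\max_eR(\partial_ef)$. By induction, $\|R^*\|_{L^m}\le2N^{1/m}\le4$. Write $W_t=W_t(f)$. We have
\[
f_t-f_{t-1}=A_{e_t}(\partial_{e_t}f)_{t-1},\qquad W_t-W_{t-1}=\lambda W_{t-1}(\partial_{e_t}f).
\]
So $f_t$ is a martingale, and
\begin{equation}\label{eq:inc}
(f_t-f_{t-1})^2\le(R^*)^2(W_t-W_{t-1})/\lambda .
\end{equation}

The sequence $W_t$ is non-decreasing, and $W_t$ is known before $A_{e_t}$ is read. Steps with $W_t=0$ do not change $f_t$. Split the other steps into at most $M$ consecutive blocks according to the value of $j(t)=\lfloor\log_4W_t\rfloor$. Let $Z^{(i)}$ have increments $2^{-j(t)}(f_t-f_{t-1})$ during the $i$-th block, and zero increments otherwise. This is a martingale, because $j(t)$ and the index of the current block are predictable. By \eqref{eq:inc}, its squared increments sum to at most $4(R^*)^2/\lambda$. Put $Z^*=\max_{i,t}|Z^{(i)}_t|$. Then \eqref{eq:burk} gives
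\[
\|Z^*\|_{L^m}\le M^{1/m}\cdot m\cdot\frac{2\|R^*\|_{L^m}}{\sqrt\lambda}\le\frac12 .
\]
Different blocks have different values of $j$. Hence, whenever $W_t>0$,
\[
|f_t|\le|f_0|+Z^*\sum_{j\le j(t)}2^j\le(1+2Z^*)\sqrt{W_t}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\mathbb{P}$ be any distribution on $\{\pm1\}^N$. An algorithm making $M$ adaptive queries distinguishes $\mathbb{P}$ from the uniform distribution with advantage at most
\[
\max_{|\Gamma|\le M}\Big(\sum_{\emptyset\ne S\subseteq\Gamma}\lambda^{|S|}(\E_{\mathbb{P}}A^S)^2\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Fix the internal randomness of the algorithm. Take $c_\emptyset=0$ and $c_S=\E_{\mathbb{P}}A^S$ for $S\neq\emptyset$. The likelihood ratio of the transcript is $1+f_M$. So the advantage is at most $\frac12\E|f_M|$, and Lemma~\ref{lem:adaptive} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
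The comparisons of $\Lambda'$ with $\Lambda$ follow from $\rho\ge\sqrt{p_xp_y}\,Q_{xy}^2$ and $\operatorname{tr}\cS^2\le k\rho^2$.

Both hypotheses are invariant under relabeling of the vertices. Naming vertices in order of appearance, we may assume that the algorithm stays within $[2M]$. So $N=\binom{2M}2$ and $\lambda=O(\ln^2(2M))$. It suffices to show that the advantage is $O(\sqrt\eps)$ when $M\lambda^2\Lambda'\le\eps^2$ and $\eps$ is a small constant.

\paragraph{Part 1.}
Fix a mask with at most $M$ edges. Consider the matrix $\sqrt\lambda\,Q$, whose entries lie in $[-1,1]$, with the weights $w_u\equiv\sqrt{\Delta_u}$. By \eqref{eq:deg}, condition \eqref{eq:W} holds even with each $\xi_{uv}$ replaced by its maximum. The computation in \eqref{eq:Sigma}, with maxima in place of expectations, gives $\Sigma(\bx)\le4C_0\eps^2\le\eps$ for \emph{every} labeling. Thus Proposition~\ref{prop:moment} applies with no truncation, and
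\[
\sum_{S\subseteq\mask}\lambda^{|S|}\Phi(S)^2=\E\prod_{uv\in\mask}(1+\lambda Q_{\bx_u\bx_v}Q_{\bx'_u\bx'_v})\le1+C\eps .
\]
Now use Proposition~\ref{prop:transfer}.

\paragraph{Part 2.}
Let $\Pi$ record the pair $\{\bx_u,\bar\bx_u\}$ for each vertex $u$. Given $\Pi$, the labels are determined by independent uniform signs, and $b_{uv}=\lambda Q_{\bx_u\bx_v}^2$ is known. Apply Lemma~\ref{lem:adaptive} to the polynomial $f^\Pi$ with $c_\emptyset=0$ and $c_S=\E_{\hone}[A^S\mid\Pi]$. With independent uniform signs $\sigma_u$,
\[
1+W_M(f^\Pi)=\E_\sigma\prod_{uv\in\Gamma_M}(1+b_{uv}\sigma_u\sigma_v).
\]
Run the algorithm under $\hzero$. Then $\Gamma_M$ is independent of $\Pi$. So the event $\mathcal{E}$ that $\sum_{uv\in\Gamma_M}b_{uv}^2\le\eps$ has probability at least $1-\eps$.

Suppose that $\mathcal{E}$ holds, and set $b_{uv}=0$ outside $\Gamma_M$. Decouple as in Step 2 above and integrate the signs in $I$. Lemma~\ref{lem:hilbert}, with $\tau=32\eps$, gives
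\[
1+W_M(f^\Pi)\le\max_I\E_\sigma\exp\Big(8\sum_{u\in I}\Big(\sum_{v\notin I}b_{uv}\sigma_v\Big)^2\Big)\le1+C\eps .
\]
By convexity, the advantage is at most $\E_\Pi\E_{\hzero}(-f^\Pi_M)_+$. The integrand is at most $1$, and on $\mathcal{E}$ it is at most $R(f^\Pi)\sqrt{C\eps}$. So the advantage is at most $\eps+2\sqrt{C\eps}$.
\end{proof}

\section{Future Directions}

\paragraph{1. Beyond non-adaptive queries.}
We conjecture that $M^\star_{\mathrm{ad}}=\widetilde\Omega(1/\Lambda)$ for every SBM when $q=1/2$. Lemma~\ref{lem:adaptive} needs a polynomial fixed in advance, while our truncation depends on the mask. For small $q$ we expect adaptivity to help, as it does in \cite{gr}.

\paragraph{2. Beyond bounded rank.}
The two halves of Theorem~\ref{thm:comp} differ by a factor of $r^2$. At large rank the signs of $Q$ should matter for efficient tests, and we do not know the right parameter.

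\paragraph{3. Beyond bounded density ratios.}
Theorem~\ref{thm:main} is sharp only when $\kappa$ is bounded. It would be interesting to cover sparse graphs with much denser communities.

\appendix
\section{Library of Examples}

Let $q=1/2$. In the table, entries of $Q$ that are not mentioned are zero.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{6.3cm}|c|c|c}
Model & $\|d\|^2$ & $\rho^2$ & $\|s\|^2$\\\hline
Bias $\theta$ inside a community of mass $\pi$ & $\pi^3\theta^2$ & $\pi^2\theta^4$ & $\pi^3\theta^4$\\
Bias $\theta$ between communities of masses $\alpha,\beta$ & $\alpha\beta(\alpha+\beta)\theta^2$ & $\alpha\beta\theta^4$ & $\alpha\beta(\alpha+\beta)\theta^4$\\
Bias $\theta$ inside and $-\theta$ between two communities of mass $\pi/2$ & $0$ & $\pi^2\theta^4$ & $\pi^3\theta^4$\\
$Q_{xy}=\theta(\one[x=y]-1/k)$, uniform $p$ & $0$ & $\theta^4(k-1)^2/k^4$ & $\theta^4(k-1)^2/k^4$
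\end{tabular}
\end{center}

The first row with $\theta=1$ recovers the exponents of \cite{rs,mvw} for non-adaptive queries. The third row is sign-symmetric, so its complexity is $\widetilde\Theta(\pi^{-2}\theta^{-4})$ with or without adaptivity. The last row shows that a planted partition into $k$ parts has $M^\star=\widetilde\Theta(k^2/\theta^4)$.

\begin{proposition}[The Factor $\ln^2k$ Is Necessary]\label{prop:hadamard}
Let $p$ be uniform on $\mathbb{F}_2^h$, so that $k=2^h$, and let $Q_{xy}=(-1)^{\langle x,y\rangle}$. Then $1\le\Lambda\le2$ and $M^\star=\Theta(\ln^2k)$.
\end{proposition}
\begin{proof}
Here $\rho=1$, so the upper bound is Theorem~\ref{thm:main}. For the lower bound, order the vertices of a mask by decreasing degree. If a vertex has $j$ earlier neighbors, each of them has degree at least $j$, so $j\le\sqrt{2M}$. Their labels are linearly independent except with probability $2^j/k$. When they are, the $j$ new entries are uniform given all earlier labels, and these labels determine all earlier entries. Summing over the at most $2M$ vertices, every test has advantage at most $2M\cdot2^{\sqrt{2M}}/k$. This is less than $1/2$ unless $M\ge c\ln^2k$.
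\end{proof}

\end{document}
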